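# REDUNDANT INEQUALITIES AND THE STABILITY OF VARIATIONAL INEQUALITIES OVER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solution of a variational inequality given by a $C^1$ map on a full-dimensional polyhedron in $\mathbb R^n$. Its Lipschitz stability under perturbations of the constant term and of the right-hand sides depends on the linear system chosen to describe the polyhedron. We characterize the solutions that are stable for every description. If some description is unstable, then any given description becomes unstable after at most three redundant inequalities are appended, and two may not suffice. For rational data, deciding whether stability survives every addition of at most $k$ redundant inequalities is co-NP-hard for $k=0,1,2$, but takes polynomial time for $k\ge3$.

*2020 Mathematics Subject Classification.* 49J53, 49J40, 90C31, 90C60.

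*Key words and phrases.* Linear inequality system, redundant inequality, right-hand side perturbation, normal cone, Lipschitz-like property, complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be a polyhedral convex set with nonempty interior. A finite system $\sigma=(a_i,\bar b_i)_{i\in T}$ with all $a_i\ne0$ is a *description* of $C$ if the sets

$$\Theta_\sigma(b)=\{x\mid \langle a_i,x\rangle\le b_i\ \text{ for all } i\in T\},\qquad b\in\mathbb R^T,$$

satisfy $\Theta_\sigma(\bar b)=C$. Given a $C^1$ map $f:\mathbb R^n\to\mathbb R^n$, put

$$\mathcal F_\sigma(x,b)=N(x;\Theta_\sigma(b)),\qquad S_\sigma(q,b)=\{x\mid q\in f(x)+\mathcal F_\sigma(x,b)\}.$$

Fix $\bar x\in C$ with $\bar u:=-f(\bar x)\in N(\bar x;C)$, and let $M=\nabla f(\bar x)$. We call $\bar x$ *stable for $\sigma$* if $S_\sigma$ is Lipschitz-like (has the Aubin property) around $((0,\bar b),\bar x)$. Every inequality, redundant or not, has its own parameter $b_i$.

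When $b$ is fixed, only the set $C$ matters, and stability was characterized by Robinson [12] and by Dontchev and Rockafellar [2]; see also [4, 6]. For moving $b$, Yao and Yen [15], Nam [9] and Qui [10] studied the Fréchet normal cone to $\operatorname{gph}\mathcal F_\sigma$. Qui [11] then obtained an exact formula for it, and Huy and Yao [5] computed both the Fréchet and the limiting coderivative without regularity assumptions. Lu and Robinson [8] gave conditions for a locally unique Lipschitz solution. These results on moving $b$ concern one given description.

The counterexample in [10, Proposition 3.3] describes a half-plane by $x_2\le0$ and $2x_2\le0$. The upper estimate for the Fréchet normal cone fails to be exact there solely because of the redundant inequality. This suggests asking which stability properties belong to $C$ itself. To our knowledge, the following questions have not been considered.

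**Question 1.** *When is $\bar x$ stable for every description of $C$?*

**Question 2.** *If it is not, how many redundant inequalities are needed to destroy stability, and how hard is it to detect this?*

We answer both. Stability for every description is equivalent to strong regularity for the fixed set $C$, together with positivity of $\langle v,Mv\rangle$ on certain directions *outside* the critical cone and its negative (Theorem 4.2). Three redundant inequalities always suffice, and this number is sharp (Proposition 4.3). For rational data the property can be tested in polynomial time, although stability against at most two redundant inequalities is co-NP-hard (Theorem 5.2).

There is a loose analogue in equilibrium theory, where uniqueness for every production technology forces the weak axiom of revealed preference (see Kehoe [7]). In our problem the unperturbed feasible set never changes.

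Section 2 fixes the notation and recalls the results that we use. Section 3 gives sharp estimates for the normal cones as the description varies. Section 4 answers Question 1 and the first part of Question 2. Section 5 treats complexity.

## 2. Definitions and preliminaries

We write $\widehat N$ and $N$ for the Fréchet and limiting normal cones [13], and $\Omega^\circ$ for the negative polar of a cone $\Omega$. Let $I(x,b)$ be the active index set and $I=I(\bar x,\bar b)$. For $J\subset T$, let $\operatorname{pos}J$ and $\operatorname{span}J$ be the convex cone and the subspace generated by $\{a_i\mid i\in J\}$. Both are $\{0\}$ if $J=\emptyset$. Thus $\mathcal F_\sigma(x,b)=\operatorname{pos}I(x,b)$ for $x\in\Theta_\sigma(b)$. Put

$$I^0(v)=\{i\in I\mid\langle a_i,v\rangle=0\},\qquad I^-(v)=\{i\in I\mid\langle a_i,v\rangle<0\}.$$

The following objects do not depend on $\sigma$:

$$\mathcal N=N(\bar x;C),\qquad K=\mathcal N^\circ\cap\bar u^\perp,\qquad L=\mathcal N^\perp,\qquad E=\{v\in\bar u^\perp\mid M^\top v\in L^\perp\}.$$

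Here $K$ is the critical cone and $L$ is its lineality space. For $v\in K$, the smallest face of $K$ containing $v$ is $F_v=\mathcal N^\circ\cap(\mathcal N\cap v^\perp)^\perp$. Its polar is

$$F_v^\circ=\mathcal N-(\mathcal N\cap v^\perp)=\operatorname{pos}I+\operatorname{span}I^0(v).\tag{2.1}$$

**Definition 1.** The solution $\bar x$ is *$k$-stable for $\sigma$* if it is stable for every description obtained by appending at most $k$ inequalities to $\sigma$. It is *absolutely stable* if it is stable for every description of $C$.

The Mordukhovich criterion [13, Theorem 9.40] says that a closed-graph multifunction $S$ is Lipschitz-like around $(\bar p,\bar x)$ if and only if $(p^*,0)\in N((\bar p,\bar x);\operatorname{gph}S)$ implies $p^*=0$. We also need the classical result for fixed $C$.

**Theorem 2.1.** (See [2, 12]) *Let $S_0(q)=\{x\mid q\in f(x)+N(x;C)\}$. The following are equivalent:*

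(a) *$S_0$ is Lipschitz-like around $(0,\bar x)$.*

(b) *$S_0$ has a single-valued Lipschitz localization there, that is, $\bar x$ is strongly regular.*

(c) *For all faces $G_2\subset G_1$ of $K$, the relations $v\in G_1-G_2$ and $M^\top v\in(G_1-G_2)^\circ$ imply $v=0$.*

(d) *The compressions of $M$ to the spans of the faces of $K$ have nonzero determinants of one sign. The determinant on $\{0\}$ is taken to be $1$.*

By (d), condition (c) is unchanged when $M^\top$ is replaced by $M$.

## 3. Estimates over all descriptions

The first two statements concern a fixed description. They are convenient forms of the calculations in [5, 11], and we claim no novelty for them. Proofs are included for completeness.

**Lemma 3.1.** *Let $(x,b,u)\in\operatorname{gph}\mathcal F_\sigma$, $J=I(x,b)$ and $D=\{i\in J\mid u\notin\operatorname{pos}(J\setminus\{i\})\}$. Then $(x^*,b^*,v)\in\widehat N((x,b,u);\operatorname{gph}\mathcal F_\sigma)$ if and only if*

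$$\begin{gathered}x^*=-\sum_{i\in J}b_i^*a_i,\qquad b_i^*=0\ \ (i\notin J),\qquad b_i^*\le0\ \ (i\in J\setminus D),\\ \langle u,v\rangle=0,\qquad\langle a_i,v\rangle\le0\ \ (i\in J).\end{gathered}\tag{3.1}$$

*Proof.* The graph is the union, over $J'\subset T$, of the convex polyhedra

$$\Omega_{J'}=\{(x',b')\mid x'\in\Theta_\sigma(b'),\ J'\subset I(x',b')\}\times\operatorname{pos}J'.$$

Its Fréchet normal cone is the intersection of the normal cones to those $\Omega_{J'}$ that contain the point. These are the ones with $J'\subset J$ and $u\in\operatorname{pos}J'$.

The normal cone to such an $\Omega_{J'}$ is given by (3.1), with $b_i^*\le0$ required on $J\setminus J'$ and $\langle a_i,v\rangle\le0$ required on $J'$. Every such $J'$ contains $D$, so (3.1) is sufficient. Taking $J'=J$, and $J'=J\setminus\{i\}$ for $i\in J\setminus D$, shows that it is necessary. □

Let $N_\sigma=N((\bar x,\bar b,\bar u);\operatorname{gph}\mathcal F_\sigma)$. Its projection

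$$\mathcal P_\sigma=\{(x^*,v)\mid (x^*,b^*,v)\in N_\sigma\text{ for some }b^*\}$$

lies in $\mathbb R^n\times\mathbb R^n$ for every $\sigma$, which lets us compare descriptions.

**Proposition 3.2.** *We have $(x^*,v)\in\mathcal P_\sigma$ if and only if*

$$\bar u\in\operatorname{pos}I^0(v)\quad\text{and}\quad x^*\in\operatorname{span}I^0(v)+\operatorname{pos}I^-(v).\tag{3.2}$$

*Moreover, $(0,b^*,0)\in N_\sigma$ implies $b^*=0$.*

*Proof.* Lemma 3.1 produces only finitely many different cones, and they are closed. Hence each $(x^*,b^*,v)\in N_\sigma$ satisfies (3.1) at all points of some sequence $(x^\nu,b^\nu,u^\nu)\to(\bar x,\bar b,\bar u)$ in the graph, with constant $J\subset I$ and $D$.

By the second line of (3.1), every nonnegative representation of $u^\nu$ over $J$ is supported in $I^0(v)$. Therefore $D\subset I^0(v)$ and, in the limit, $\bar u\in\operatorname{pos}I^0(v)$. The first line now gives (3.2).

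Conversely, assume (3.2). By Carathéodory's theorem and basis extension, there is $J_0\subset I^0(v)$ indexing a basis of $\operatorname{span}I^0(v)$ with $\bar u\in\operatorname{pos}J_0$. Put $J=J_0\cup I^-(v)$ and

$$b^\nu=\bar b+\nu^{-1}\sum_{i\notin J}e_i,\qquad u^\nu=\bar u+\nu^{-1}\sum_{i\in J_0}a_i,$$

where $e_i$ are the unit vectors. The active set at $(\bar x,b^\nu)$ is $J$. Since $u^\nu\perp v$, the nonnegative representation of $u^\nu$ over $J$ is unique and has support $J_0$. Thus $D=J_0$. By (3.2), a single $b^*$ satisfies (3.1) at all the points $(\bar x,b^\nu,u^\nu)$. Hence $(x^*,v)\in\mathcal P_\sigma$.

Finally, let $(0,b^*,0)\in N_\sigma$, and take $J$, $D$ and $u^\nu$ as in the first paragraph. Write $u^\nu=\sum_{i\in J}\lambda_ia_i$ with $\lambda\ge0$. Suppose that some $b_i^*>0$, and let $t=\min\{\lambda_i/b_i^*\mid b_i^*>0\}$. Then $\lambda-tb^*$ is a nonnegative representation of $u^\nu$ that vanishes at an index of $D$, which is impossible. So $b^*\le0$. Pairing $\sum_{i\in J}b_i^*a_i=0$ with $x^0-\bar x$, where $x^0\in\operatorname{int}C$, gives $b^*=0$. □

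**Remark 1.** If every inequality is written twice, then $D=\emptyset$, and the lower estimate of [10, Theorem 4.1] is exact. By (3.2), however, repetitions leave $\mathcal P_\sigma$ unchanged. Only new normal directions can enlarge it.

By (3.2), $\mathcal P_\sigma$ is smallest when $\sigma$ consists of the facet inequalities, since every description contains them up to positive factors. We now find the sharp upper estimate. Put

$$\Gamma(v)=\{a\in\mathcal N\mid\langle a,v\rangle\le0\}-(\mathcal N\cap v^\perp),\qquad \mathcal P_\infty=\{(x^*,v)\mid v\in\bar u^\perp,\ x^*\in\Gamma(v)\}.$$

**Theorem 3.3.** *For every description $\sigma$ we have $\mathcal P_\sigma\subset\mathcal P_\infty$. Each element of $\mathcal P_\infty$ belongs to $\mathcal P_{\sigma'}$ for some description $\sigma'$ obtained by appending at most three inequalities to $\sigma$. For $v\in\bar u^\perp$,*

$$\Gamma(v)=\begin{cases}\{x^*\in L^\perp\mid\langle x^*,v\rangle\le0\}&\text{if }v\notin K\cup(-K),\\ F_v^\circ&\text{if }v\in K,\\ \operatorname{span}(\mathcal N\cap v^\perp)&\text{if }v\in-K.\end{cases}\tag{3.3}$$

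*Proof.* The inclusion follows from (3.2) by separating the positive and negative coefficients of $x^*$.

Let $(x^*,v)\in\mathcal P_\infty$. Write $x^*=a-a'$ with $a,a'\in\mathcal N$ and $\langle a,v\rangle\le0=\langle a',v\rangle$. Append the inequalities

$$\langle c,x\rangle\le\langle c,\bar x\rangle,\qquad c\in\{\bar u,a,a'\}\setminus\{0\}.\tag{3.4}$$

They hold on $C$ because $c\in\mathcal N$, and they are active at $\bar x$. The new description satisfies (3.2).

The second case of (3.3) is (2.1). In the third case $\langle a,v\rangle\ge0$ on $\mathcal N$, so the formula follows from the definition of $\Gamma(v)$.

In the first case the inclusion "$\subset$" is clear, and $\langle\cdot,v\rangle$ takes both signs on $\mathcal N$. Let $x^*\in L^\perp=\mathcal N-\mathcal N$ satisfy $\langle x^*,v\rangle\le0$, and write $x^*=c-c'$ with $c,c'\in\mathcal N$. Choose $d\in\mathcal N$ with $\langle c'+d,v\rangle=0$. Then $x^*=(c+d)-(c'+d)\in\Gamma(v)$. □

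## 4. Absolute stability

Call $v\ne0$ a *witness for $\sigma$* if $(M^\top v,v)\in\mathcal P_\sigma$.

**Lemma 4.1.** *The solution $\bar x$ is stable for $\sigma$ if and only if there is no witness for $\sigma$.*

*Proof.* The diffeomorphism $(q,b,x)\mapsto(x,b,q-f(x))$ maps $\operatorname{gph}S_\sigma$ onto the closed set $\operatorname{gph}\mathcal F_\sigma$. Hence the limiting normals to $\operatorname{gph}S_\sigma$ at $(0,\bar b,\bar x)$ are the triples $(v,b^*,x^*-M^\top v)$ with $(x^*,b^*,v)\in N_\sigma$. Apply the Mordukhovich criterion and the last assertion of Proposition 3.2. □

Consider the two conditions

$$\langle v,Mv\rangle>0\quad\text{for all }v\in E\setminus\big(K\cup(-K)\big),\tag{A}$$

$$M^\top v\notin F_v^\circ\quad\text{for all }v\in K\setminus\{0\}.\tag{B}$$

For $v\in L$ we have $F_v=L$. So (B) implies $E\cap L=\{0\}$. Since $E$ is cut out of $\bar u^\perp$ by $\dim L$ linear equations,

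$$E\cap L=\{0\}\quad\Longrightarrow\quad\bar u^\perp=E\oplus L.\tag{4.1}$$

**Theorem 4.2.** *The following are equivalent:*

(i) *$\bar x$ is absolutely stable.*

(ii) *$\bar x$ is $3$-stable for some description.*

(iii) *Conditions* (A) *and* (B) *hold.*

(iv) *$\bar x$ is strongly regular for the fixed set $C$, and* (A) *holds.*

(v) *For every description $\sigma$, the map $S_\sigma$ has a single-valued Lipschitz localization around $((0,\bar b),\bar x)$.*

*Proof.* By Lemma 4.1 and Theorem 3.3, each of (i) and (ii) says that no nonzero $v\in\bar u^\perp$ satisfies $M^\top v\in\Gamma(v)$. By (3.3), this requirement is (A) for $v\notin K\cup(-K)$, and it is (B) for $v\in K$. For $v\in-K$, the set $\Gamma(v)$ is a subspace of $\Gamma(-v)$, so a violation at $v$ gives one at $-v\in K$. Thus (i), (ii) and (iii) are equivalent.

Freezing $b=\bar b$ and using Theorem 2.1 shows that (i) implies strong regularity, and hence (iv). Theorem 2.1(c) with $G_1=F_v$ and $G_2=L$ shows that (iv) implies (iii). Clearly (v) implies (i).

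It remains to deduce (v) from (i)–(iv). We first transpose (A) and (B). Since Theorem 2.1(c) also holds with $M$ in place of $M^\top$,

$$Mv\notin F_v^\circ\quad\text{for all }v\in K\setminus\{0\}.\tag{4.2}$$

Next, let $v\in\bar u^\perp\setminus(K\cup(-K))$ and $Mv\in L^\perp$. By (4.1), $v'=v+l\in E$ for some $l\in L$, and $v'\notin K\cup(-K)$. As $\langle l,Mv\rangle=0=\langle v',Ml\rangle$, condition (A) gives

$$\langle v,Mv\rangle=\langle v',Mv'\rangle>0.\tag{4.3}$$

Fix $\sigma$. Since $S_\sigma$ is Lipschitz-like, it suffices to prove local uniqueness. Suppose that $x^\nu\ne y^\nu$ belong to $S_\sigma(q^\nu,b^\nu)$, where $x^\nu,y^\nu\to\bar x$ and $(q^\nu,b^\nu)\to(0,\bar b)$. After passing to a subsequence, the active sets $J=I(x^\nu,b^\nu)$ and $J'=I(y^\nu,b^\nu)$ are constant subsets of $I$, and $(x^\nu-y^\nu)/\|x^\nu-y^\nu\|\to v$. Feasibility gives

$$\langle a_i,v\rangle\ge0\ \ (i\in J),\qquad\langle a_i,v\rangle\le0\ \ (i\in J').$$

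We have $q^\nu-f(x^\nu)\in\operatorname{pos}J$ and $q^\nu-f(y^\nu)\in\operatorname{pos}J'$. Polyhedral cones are closed and $f$ is $C^1$, so

$$\bar u\in\operatorname{pos}J\cap\operatorname{pos}J',\qquad Mv\in\operatorname{pos}J'-\operatorname{pos}J.$$

It follows that $v\in\bar u^\perp$, $Mv\in L^\perp$ and $\langle v,Mv\rangle\le0$. By (4.3), $v\in K\cup(-K)$. Interchanging $x^\nu$ and $y^\nu$ if necessary, we may assume $v\in K$. Then $J\subset I^0(v)$, so $Mv\in F_v^\circ$ by (2.1). This contradicts (4.2). □

**Remark 2.** Let $C=\mathbb R^n_-$ and $\bar x=\bar u=0$. Then $\bar x$ is absolutely stable if and only if $M$ is a P-matrix and $\langle v,Mv\rangle>0$ whenever $v$ has both a positive and a negative coordinate.

For example, take $f(x)=Mx$ with $M=\begin{pmatrix}1&t\\0&1\end{pmatrix}$. The origin is strongly regular for all $t$, and absolutely stable exactly for $t<2$. If $t\ge2$, appending $x_1+x_2\le0$ produces the witness $(1,-1)$. If $t<-2$, the origin is absolutely stable although $f$ is not monotone.

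**Proposition 4.3.** *There is a monotone affine problem in $\mathbb R^4$ whose solution is $2$-stable for the facet description but is not absolutely stable.*

*Proof.* Let $C=\mathbb R^4_-$, $\bar x=0$ and $f(x)=Mx-\bar u$, where

$$\begin{gathered}\bar u=(1,1,0,0),\qquad z=(1,-1,1,1),\qquad w=(0,0,1,-1),\\ M^\top=4\,\mathrm{Id}-zz^\top+wz^\top-zw^\top.\end{gathered}$$

Then $M^\top z=4w$, and $\langle v,Mv\rangle=4\|v\|^2-\langle z,v\rangle^2\ge0$ with equality only on $\mathbb Rz$. By (3.2), a witness $v$ satisfies $\langle v,Mv\rangle\le0$. So it is a multiple of $z$, and the coefficients of $M^\top v$ on $I^-(v)$ vanish. Hence a witness exists if and only if

$$\bar u\in\operatorname{pos}I^0(z)\quad\text{and}\quad w\in\operatorname{span}I^0(z).$$

No unit vector is orthogonal to $z$, so only appended rows occur in $I^0(z)$. They lie in $\mathcal N=\mathbb R^4_+$. If there were at most two of them, they would have to span the plane $\operatorname{span}\{\bar u,w\}$. This is impossible, because every nonnegative vector in that plane is a multiple of $\bar u$.

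On the other hand, the three rows $(1,1,0,0)$, $(0,1,1,0)$ and $(0,1,0,1)$ satisfy both relations. □

## 5. Complexity

For $v,w\in E$, put

$$Q(v)=\langle v,Mv\rangle,\qquad B(v,w)=\tfrac12\big(\langle v,Mw\rangle+\langle w,Mv\rangle\big).$$

Conditions (A) and (B) leave only three possibilities for this form.

**Theorem 5.1.** *Fix any description. The solution $\bar x$ is absolutely stable if and only if $E\cap L=\{0\}$ and one of the following holds.*

(I) *$Q$ is positive definite on $E$ (this includes $E=\{0\}$).*

(II) *$Q$ is positive semidefinite on $E$, its kernel is a line spanned by some $z\in K$, and $M^\top z\notin F_z^\circ$.*

(III) *$Q$ is nondegenerate on $E$ with exactly one negative square, and the following three conditions hold. Here $z\in E$ is any vector with $Q(z)<0$, and $g_i\in E$ is defined for $i\in I$ by $B(g_i,\cdot)=\langle a_i,\cdot\rangle$ on $E$.*

1. *$z\in K\cup(-K)$, and $Q(g_i)\le0$ for all $i\in I$.*
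2. *No nonzero $v\in K$ satisfies $M^\top v\in K^\circ$.*
3. *$M^\top g_i\notin F_{g_i}^\circ$ whenever $g_i\ne0$ and $Q(g_i)=0$.*

The proof shows that condition 1 implies $g_i\in K$, so condition 3 makes sense.

*Proof.* Since (B) implies $E\cap L=\{0\}$, we may assume this equality. Then $K_E=K\cap E$ is pointed. Put $Z=\{v\in E\mid Q(v)\le0\}$. Condition (A) says that $Z\subset K_E\cup(-K_E)$. Any $v$ violating (B) lies in $Z$, because $F_v$ contains both $L$ and $v$.

The sets $K_E\setminus\{0\}$ and $-K_E\setminus\{0\}$ are disjoint and closed in $E\setminus\{0\}$. A connected set covered by them therefore lies in one of them. A punctured plane is connected and symmetric, so (A) prevents $Z$ from containing a two-dimensional subspace. Thus $Q$ has one of the three listed signatures.

In case (I), $Z=\{0\}$, and both (A) and (B) hold. In case (II), $Z$ is a line, and (A) and (B) reduce to the stated conditions.

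For the third signature, $Z=Z_+\cup(-Z_+)$, where $Z_+=\{v\in Z\mid B(v,z)\le0\}$. In suitable coordinates, $Q(t,s)=\|s\|^2-t^2$ and $Z_+=\{t\ge\|s\|\}$. The Cauchy–Schwarz inequality gives two facts:

- $B(g,\cdot)\le0$ on $Z_+$ if and only if $g\in Z_+$.
- If $g,v\in Z_+\setminus\{0\}$ and $B(g,v)=0$, then $Q(g)=0$ and $v$ is a positive multiple of $g$.

By connectedness, (A) holds if and only if $Z_+\subset K$ after a possible change of the sign of $z$. By the first fact, $Z_+\subset K$ means that every $g_i$ lies in $Z_+$. This in turn means $Q(g_i)\le0$ and $\langle a_i,z\rangle\le0$ for all $i\in I$. So (A) is equivalent to condition 1.

Assume condition 1, with $z\in K$. Then $g_i\in Z_+\subset K$. Since $K^\circ\subset F_v^\circ$, condition (B) implies conditions 2 and 3.

Conversely, suppose that $v$ violates (B). Then $v\in Z_+\setminus\{0\}$. If $\langle a_i,v\rangle=0$ for some $i$ with $g_i\ne0$, the second fact shows that condition 3 fails. Otherwise, every $i\in I^0(v)$ has $g_i=0$, so $a_i$ vanishes on $E+L=\bar u^\perp\supset K$. Then $F_v=K$, and condition 2 fails. □

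**Remark 3.** For symmetric $M$, one redundant inequality suffices, and only case (I) occurs. More precisely, suppose that $\bar u$ is zero or is an active row of $\sigma$, and that $\bar x$ is stable for $\sigma$. We claim that $E\cap L=\{0\}$ and that (I) holds.

A nonzero vector in $E\cap L$ would be a witness, so the first claim is clear. Put $E_J=E\cap(\operatorname{span}J)^\perp$; then $E_I=\{0\}$. If (I) fails, there are $J\subset I$ and $j\in I$ such that $Q$ is positive definite on $E_{J\cup\{j\}}$ but not on $E_J$. Choose $v\in E_J$ that is $B$-orthogonal to $E_{J\cup\{j\}}$ and has $\langle a_j,v\rangle=-1$. Then $\mu:=-Q(v)\ge0$.

The vector $Mv-\mu a_j$ is orthogonal to $E_J+L$, which equals $\bar u^\perp\cap(\operatorname{span}J)^\perp$ by (4.1). Hence it lies in $\mathbb R\bar u+\operatorname{span}J\subset\operatorname{span}I^0(v)$. So $v$ is a witness, a contradiction.

In the last theorem the input consists of rational $\sigma$, $\bar x$, $\bar u$ and $M$ satisfying the assumptions of Section 1. The appended inequalities may have arbitrary real coefficients. The hardness for $k=0$ also follows from Coxson's theorem on P-matrices [1].

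**Theorem 5.2.** *Deciding whether $\bar x$ is $k$-stable for $\sigma$ takes polynomial time for every $k\ge3$. For each $k\in\{0,1,2\}$ the problem is co-NP-hard, even when $f$ is affine and monotone and $\sigma$ is the system $x\le0$.*

*Proof.* **The case $k\ge3$.** By Theorem 4.2, it suffices to check the conditions of Theorem 5.1. Gaussian elimination and rational diagonalization of $Q$ yield $L$, $E$, the signature, $z$ and the $g_i$ in polynomial time.

By (2.1), each test of the form $M^\top v\in F_v^\circ$ for a given $v$ is a linear feasibility problem, and there are at most $|I|+1$ of them. Since $K_E$ is pointed, condition 2 fails exactly when the linear system

$$v\in K_E,\qquad\sum_{i\in I}\langle a_i,v\rangle=-1,\qquad M^\top v\in\operatorname{pos}I+\mathbb R\bar u$$

is feasible. All these problems are solvable in polynomial time [14].

**The case $k\le2$.** We reduce from the NP-complete SUBSET SUM problem [3]: given positive integers $c_1,\dots,c_r,d$, is there $\xi\in\{0,1\}^r$ with $\sum c_i\xi_i=d$?

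Let $n=3r+2$, and let $P$ be the set of the first $r+2$ coordinates. On the subspace $Y=\{(t,\xi)\in\mathbb R^{1+r}\mid\sum c_i\xi_i=dt\}$ define linear maps into $\mathbb R^n$ by

$$\begin{aligned}v(t,\xi)&=\Big(t,\ \xi_1,\dots,\xi_r,\ -t-\textstyle\sum_i\xi_i\ ;\ \ \xi_1,\xi_1,\ \dots,\ \xi_r,\xi_r\Big),\\ w(t,\xi)&=\big(0,\dots,0\ ;\ \ t-\xi_1,\ \xi_1-t,\ \dots,\ t-\xi_r,\ \xi_r-t\big).\end{aligned}$$

The first map is injective, and $\langle v(t,\xi),w(t,\xi)\rangle=0$.

Let $V=v(Y)$, and let $R$ be the orthogonal projector onto $V^\perp$. Let $W$ be the matrix that vanishes on $V^\perp$ and sends $v(t,\xi)$ to $w(t,\xi)$. Put

$$M^\top=R+W-W^\top R.$$

This matrix is rational and computable in polynomial time. It satisfies

$$\langle h,Mh\rangle=\|Rh\|^2\quad(h\in\mathbb R^n),\qquad M^\top v(t,\xi)=w(t,\xi).\tag{5.1}$$

Take the system $x\le0$, the point $\bar x=0$ and $f(x)=Mx-\bar u$. Here $\bar u=0$ if $k=0$, and $\bar u=\sum_{j\in P}e_j$ if $k\in\{1,2\}$. We show that $k$-stability fails if and only if the instance of SUBSET SUM has a solution.

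Let $\xi$ be a solution, and put $v=v(1,\xi)$ and $w=w(1,\xi)$. Then $w_j=0$ whenever $v_j\ne0$, so $w\in\operatorname{span}\{e_j\mid v_j=0\}$. Also $\langle\bar u,v\rangle=0$. If $k=0$, then $v$ is a witness. If $k\ge1$, it becomes one after we append $\langle\bar u,x\rangle\le0$.

Conversely, let $v$ be a witness after at most $k$ inequalities have been appended. By (3.2), $\langle v,Mv\rangle\le0$. By (5.1), $v=v(t,\xi)$ for some nonzero $(t,\xi)\in Y$, and the coefficients of $M^\top v$ on $I^-(v)$ vanish. Thus

$$w:=w(t,\xi)\in\operatorname{span}I^0(v).$$

All active rows are nonnegative vectors. We claim that at most one appended row in $I^0(v)$ has a nonzero coordinate outside $P$. This is trivial for $k\le1$. For $k=2$, note that $v_j\ne0$ for some $j\in P$, so the row $e_j$ does not occur in $I^0(v)$. The representation $\bar u\in\operatorname{pos}I^0(v)$ must therefore use an appended row with a positive coefficient. That row vanishes outside $P$, which proves the claim.

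Consequently there are $a\in\mathbb R^n_+$ and $\mu\in\mathbb R$ such that

$$w_j=\mu a_j\quad\text{for all }j\notin P\text{ with }v_j\ne0.$$

These coordinates of $w$ cannot take both signs. If $\xi_i\ne0$, they include $t-\xi_i$ and $\xi_i-t$, so $\xi_i=t$. Hence $\xi\in\{0,t\}^r$. As $(t,\xi)\ne0$, we have $t\ne0$, and $\xi/t$ solves the instance. □
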